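# ZIPPERING BY LEARNING: TERMINAL AGREEMENT FORCES SHARED MECHANISMS IN NOISILY TRAINED DEEP RESIDUAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When two trained networks agree at their last layer, must they agree inside? Existing *zippering* theorems answer through identifiability, so they need minimality and genericity conditions that training is not known to produce. We show that noisy learning itself forces zippering. We study residual networks with $L$ layers of $M$ bounded Lipschitz units and branch scale $1/(LM)$, including pre-normalized transformers with bounded weights. Let two such networks follow the same bounded Lipschitz local learning rule with Gaussian weight noise. If their last-layer activations and error signals have recently agreed on the training data, then they agree at every relative depth. They also contain each type of head and gate in the same proportions, and respond alike to unseen inputs and ablations. The bound is linear in the terminal gap, up to an error that vanishes as depth, batch size and training time grow. Its constant depends on the noise level and the norm bounds, but not on depth, width, task, initialization or training time. Minimality, convexity and convergence of training are not assumed. For Langevin training, one typical checkpoint suffices. Without noise, zippering can fail even between global minimizers.

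## 1 INTRODUCTION

Independently trained networks often develop similar representations, and they place them at similar relative depths (Li et al., 2015; Kornblith et al., 2019; Wolfram & Schein, 2025). Anonymous (2027) explains this convergent evolution by *zippering*: agreement at a terminal layer propagates backward through the hierarchy (see also Yamins & Nayebi, 2026). Those theorems concern minimal networks whose units leave identifiable signatures in the input–output function. Whether learning produces such networks is left open there (Remark 5). This leaves the question that motivated the theory: *do trained networks zipper?*

Mechanistic interpretability needs the answer in order to carry an explanation from one model to another. NeuroAI needs it for systems that may not follow a gradient at all. In both fields the networks are redundant, and they are compared on finitely many stimuli. Identifiability says little in that situation.

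Our strategy has a local part and a global part. Locally, a unit learns only from the activations and error signals at its own depth, and noise makes it forget where it started. The recent signals at a depth therefore determine the population of units there. Globally, that population determines how the signals change from one depth to the next. Together these facts close an equation that can be solved from the last layer to the first. For the bounded, $1/(LM)$-scaled residual networks of Section 3, we prove three results.

1. **Noisy local rules zipper.** Under a shared rule, recent agreement of terminal activations and error signals forces agreement throughout (Theorem 1). This is our main result. It holds for every task and initialization, and training need not settle.
2. **For Langevin training, one typical checkpoint is enough** (Theorem 2). For RMSNorm transformers with a well-conditioned, nearly stationary readout, the training logits determine the internal computation up to one rotation (Corollary 1).
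3. **Independent runs do converge.** With frozen embedding and readout, and for almost every finite training set, Langevin training approaches a finite list of solutions. At equilibrium it selects one (Theorem 3).

## 2 RELATED WORK

**Identifiability from the input–output function.** Parameters can be identified for tanh-type networks (Vlačić & Bölcskei, 2021), open sets of ReLU networks (Grillo & Montúfar, 2026), and generic LLaMA-style decoders (Konda, 2026). Redundancy breaks the link between function and representation (Theiss et al., 2026). The soft zippering bound of Anonymous (2027) assumes minimality, needs a sufficiently small terminal error, and multiplies one inverse-Jacobian constant per layer. Our zippering bounds need none of this, and they use only the training examples. In exchange, they assume noisy training and small residual branches, and they match populations of units.

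**Solutions selected by training.** Training is known to select a shared representation in deep *linear* networks (Saxe et al., 2019; Ziyin & Chuang, 2025). For nonlinear networks with our branch scale, Chizat (2025) proves convergence to a deterministic limit from a fixed initial law, with constants that depend on the training horizon. Theorem 1 allows unrelated initializations and unbounded horizons. In that setting two runs can end in different places (Proposition 1b).

**Optimal control.** Stationary points of infinitely deep networks solve a Hamiltonian system (E et al., 2019; Owhadi, 2023). With entropic regularization, their units follow a Boltzmann law (Jabir et al., 2019). The closest work is Daudin & Delarue (2025). They use uniqueness for the resulting initial-value problem to show that optimal controls cannot branch, and they obtain a unique stable minimizer for an open dense set of tasks. The limiting equation in Theorem 2 is therefore not new, and the genericity argument in Theorem 3 is classical in spirit (Cannarsa & Sinestrari, 2004). What we add is zippering for finite networks at finite times without optimality, and in Theorem 1 without stationarity or even an objective.

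**Determining variables.** The idea that a few observed variables can determine a dissipative system goes back to determining modes (Foias & Prodi, 1967) and to synchronization by a common drive (Pecora & Carroll, 1990). We credit individual proof techniques where we use them.

## 3 ZIPPERING BY LEARNING

Let $\mu$ be a probability distribution on examples $x$, such as a finite training set, and let $\|\cdot\|$ be the $L^2(\mu)$ norm. A *unit* is a map $F(\cdot,\theta):\mathbb R^D\to\mathbb R^D$. Its parameter lies in a compact convex set $\Theta\subset\mathbb R^k$ with nonempty interior. A network has $n=LM$ units, $M$ in each of $L$ layers, and unit $j$ lies in layer $\ell(j)$. On each example it computes activations $h_\ell$ and error signals $p_\ell$:

$$h_\ell=h_{\ell-1}+\frac1n\sum_{\ell(j)=\ell}F(h_{\ell-1},\theta_j),\qquad p_{\ell-1}=p_\ell+\frac1n\sum_{\ell(j)=\ell}J(h_{\ell-1},\theta_j)\,p_\ell. \tag{1}$$

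Backpropagation takes $J=(\partial_hF)^\top$ and lets $p_L$ be the gradient of the loss. Other feedback matrices $J$ are allowed.

**Standing assumption.** For some $K\ge1$, we have $|\theta|\le K$ on $\Theta$ and $|h_0|,|p_L|\le K$. The maps $F$ and $J$ are measurable, bounded by $K$, and $K$-Lipschitz in $h$.

For a transformer with parallel attention and MLP branches, $h$ is the token matrix at a fixed context length. A unit is one softmax head together with a fixed number of MLP gates. With pre-normalization, a positive normalization constant and a smooth activation such as GELU, the assumption holds for some $K$. The dimensions enter our constants only through such bounds.

The *signal* at layer $\ell$ is $z_\ell=(h_\ell,p_\ell)$. We interpolate linearly to obtain $z(s)$ at relative depth $s\in[0,1]$, with $z(\ell/L)=z_\ell$.

**Definition 1 (Experiments and alignment gap).** An *experiment* consists of a point $y_0\in\mathbb R^{D'}$ with $|y_0|\le K$ and a measurable map $P:\mathbb R^{D'}\times\Theta\to\mathbb R^{D'}$ that is bounded by $K$ and $K$-Lipschitz in its first argument. Its outcome on a network is

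$$y_\ell=y_{\ell-1}+\frac1n\sum_{\ell(j)=\ell}P(y_{\ell-1},\theta_j),$$

interpolated in the same way. For a fixed experiment, the *alignment gap* is

$$d_s(A,B)=\|z^A(s)-z^B(s)\|+|y^A(s)-y^B(s)|. \tag{2}$$

The first term compares representations and the second compares mechanisms. Let $\Theta_0\subset\Theta$ be any measurable type of unit, such as the heads whose induction score exceeds a threshold. Then:

- $P=F$ runs both residual stacks from a new embedded input $y_0$;
- $P=\mathbf 1_{\theta\in\Theta_0}$ counts the units of that type up to depth $s$;
- $P=\mathbf 1_{\theta\notin\Theta_0}F$ ablates them.

An extra coordinate that records depth lets the experiment vary across layers.

### 3.1 Noisy local rules propagate terminal agreement upstream

At step $t$, draw a fresh batch of $b$ independent examples from $\mu$ and fresh independent standard Gaussian vectors $\xi_{j,t}$. A *noisy local rule* updates unit $j$ of layer $\ell$ by

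$$\theta_{j,t+1}=\operatorname{Proj}_\Theta\Big(\theta_{j,t}+\frac\eta b\sum_{x\in\text{batch}}\psi\big((h_{\ell-1,t}(x),p_{\ell,t}(x)),\theta_{j,t}\big)+\sqrt{2\eta\tau}\,\xi_{j,t}\Big). \tag{3}$$

Here $0<\eta\le1$ and $\tau>0$. All signals lie in $\mathcal Z=\{|h|\le2K,\ |p|\le Ke^K\}$. On $\mathcal Z\times\Theta$, we assume that $\psi$ is measurable, bounded by $\Lambda$, and $\Lambda$-Lipschitz in the signal.

Noisy SGD with weight decay is the case $\psi=-(\partial_\theta F)^\top p-\lambda\theta$. Hebbian rules, three-factor rules and broadcast errors ($J=0$) also qualify. The boundary signals $h_{0,t}$ and $p_{L,t}$ may depend arbitrarily on the past. Thus embeddings, readouts and labels may all change during training.

**Theorem 1 (Zippering for local rules).** *There are $C,\gamma>0$, depending only on $K,\Lambda,\tau$, with the following property. Let $A$ and $B$ share $\Theta,F,J,\psi,\eta,\tau$ and be trained by (3) for $T$ steps from any initializations. Fix an experiment and $0<\delta\le1/4$. Suppose each network has*

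$$L\ge\frac1\delta,\qquad b\ge\frac1{\delta^2},\qquad LM\ge\frac{D+D'}{\eta\delta^5},\qquad \eta T\ge C\log\frac1\delta .$$

*Then at step $T$,*

$$\sup_{s\in[0,1]}d_s(A,B)\le C\max_{t\le T}e^{-\gamma\eta(T-t)}\,\|z^A_t(1)-z^B_t(1)\|+\mathrm{err}, \tag{4}$$

*where the random variable $\mathrm{err}\ge0$ does not depend on $y_0$ and satisfies $\mathbb E\,\mathrm{err}\le C\delta\log(1/\delta)$.*

The two networks may have different depths, widths and data orders. Inequality (4) holds run by run, so it remains informative when only some pairs of runs agree. If both use the same frozen readout and a loss with Lipschitz gradient, then $p_L$ is a Lipschitz function of $h_L$, and only activations need to be compared.

Comparing the runs forward in training time would produce constants that grow exponentially with $T$. We instead compare entire training histories and propagate the comparison along depth. This requires only that a *single unit* forget its past. The network as a whole need not mix. Appendices A and B give the proof.

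### 3.2 For gradient training, one checkpoint is enough

Now take backpropagation. Let $w$ collect the embedding and readout parameters in a compact convex set, possibly a single point. Then $h_0=h_0(w,x)$, and the objective is

$$\mathcal E(w,\theta)=\int c(h_L(x),w,x)\,d\mu+\frac\lambda{2n}\sum_j|\theta_j|^2,\qquad\lambda\ge0 .$$

Assume that $F$, $h_0$ and $c$ are $C^2$ in $(h,\theta,w)$ with bounded derivatives. Assume also that $F$, $c$ and their first two derivatives in $h$ are bounded by $K$. Since $|h_L|\le2K$, a smooth loss can be cut off outside this ball.

*Langevin training* is the diffusion

$$d\theta_j=-n\nabla_{\theta_j}\mathcal E\,dt+\sqrt{2\tau}\,d\mathsf B_j,\qquad dw=-\nabla_w\mathcal E\,dt+\sqrt{2\tau/n}\,d\mathsf B_0,$$

with independent Brownian motions and normal reflection at the boundary. Its equilibrium is $\Pi\propto e^{-n\mathcal E/\tau}$. We allow any initial law whose relative entropy with respect to the uniform law is at most $Hn$. A *checkpoint* is the network at an independent uniform time in $[0,T]$. Put

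$$\varepsilon=\frac1L+\frac1{\sqrt{LM}}+\sqrt{\frac{1+H}{T}} .$$

A signal $z=(h,p)$ defines a potential and a Boltzmann law on single units:

$$U(z,\theta)=\int\langle p(x),F(h(x),\theta)\rangle\,d\mu+\frac\lambda2|\theta|^2,\qquad\Gamma(z)(d\theta)\propto e^{-U(z,\theta)/\tau}d\theta. \tag{5}$$

An *ideal network* is a solution of

$$\dot h=\int F(h,\theta)\,\Gamma(z)(d\theta),\qquad\dot p=-\int J(h,\theta)\,p\;\Gamma(z)(d\theta),\qquad\dot y=\int P(y,\theta)\,\Gamma(z)(d\theta), \tag{6}$$

where dots denote derivatives in $s$ and $y(0)=y_0$.

**Theorem 2 (Zippering at one checkpoint).** *Let $A$ and $B$ be Langevin checkpoints that share $\Theta,F,\tau,\lambda$. For every experiment and every $s$,*

$$d_s(A,B)\le C\,\|z^A(1)-z^B(1)\|+\mathrm{err}_s,\qquad\mathbb E\,\mathrm{err}_s\le C(\varepsilon_A+\varepsilon_B),$$

*where $\mathrm{err}_s\ge0$ and $C$ depends only on $K,\tau,\lambda$. Moreover, the ideal network $Z$ with terminal signal $z^A(1)$ satisfies $\mathbb E\,d_s(A,Z)\le C\varepsilon_A$.*

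The last statement reconstructs a trained network from its last layer, without access to its weights.

Independent transformers use different residual bases, so we next pass to logits. Let $h$ have $d$ rows and one column per token. Call the unit *rotation-covariant* if each $R\in O(d)$ acts on $\Theta$ by a linear isometry with $F(Rh,R\cdot\theta)=RF(h,\theta)$. RMSNorm transformer units have this property when $\Theta$ is a centered ball. Write $RB$ for the rotated network.

Suppose the logits are $f=Wh_L$, with $\|W\|_{\rm op}\le K$. Suppose that on reachable states $c=c_0(f,x)+\frac\lambda2\|W\|_F^2$, with $\lambda>0$ and with $\nabla c_0$ bounded by $K$ and $K$-Lipschitz. The *readout gradient* is $\mathcal G=\int\nabla c_0(f,x)\,h_L^\top d\mu+\lambda W$.

**Corollary 1 (Training logits determine the mechanism).** *In this setting, let $A$ and $B$ be independent checkpoints with a common rotation-covariant unit. There is a rotation $R$, determined by the two readouts, with the following property. On the event that the $d$-th singular value of $W_A$ is at least $1/K$,*

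$$d_s(A,RB)\le C\big(\|f^A-f^B\|+\|\mathcal G_A\|_F+\|\mathcal G_B\|_F\big)+\mathrm{err}_s,\qquad\mathbb E\,\mathrm{err}_s\le C(\varepsilon_A+\varepsilon_B).$$

The singular-value condition requires at least $d$ logits per token, as language models have. Appendix C proves both results.

### 3.3 When do independent runs agree at the end?

**Theorem 3 (Convergent evolution).** *In the setting of Theorem 2, freeze $w$. Let $\mu$ be uniform on $N$ examples with fixed losses $c_1,\dots,c_N$. For almost every tuple $X$ of embedded inputs of norm at most $K$, there are finitely many ideal networks $Z^1,\dots,Z^r$, independent of $L$, $M$ and the initialization, such that:*

*(a) Every checkpoint $A$ has an index $i(A)$ with $\mathbb E\,d_s(A,Z^{i(A)})\le C_X\varepsilon_A$ for every $s$ and every experiment. Here $C_X$ may depend on the task.*

*(b) If $A$ is drawn from $\Pi$, then $\Pr[i(A)=1]\to1$ as $L\to\infty$, for any widths $M\ge1$.*

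By Cauchy–Schwarz, two independent runs of one training procedure receive the same index with probability at least $1/r$. At equilibrium, deep networks of different shapes receive the same index with probability tending to one. Appendix D gives the proof.

**Proposition 1 (Noise and terminal agreement are both needed).**

*(a) There are a smooth unit and a task with the following property. For every even $L$ and every $M$, two global minimizers of $\mathcal E$ compute the same function and have the same terminal signals, but their activations at $s=1/2$ are at distance $1/2$. Both are fixed points of projected SGD with $\tau=0$.*

*(b) There are a task and a $\tau>0$ for which two independent equilibrium networks have terminal gap at least $1/2$ with probability at least $1/2-o(1)$ as $n\to\infty$.*

## 4 FROM THEOREMS TO PREDICTIONS

We report no experiments. Within the regime of the theorems, they make three predictions.

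**Layers correspond proportionally.** Layer $\ell$ of $A$ matches layer $\ell'$ of $B$ when $\ell/L_A\approx\ell'/L_B$. This is more specific than an order-preserving depth warp, and it is consistent with the pattern reported by Wolfram & Schein (2025).

**One rotation serves every layer.** In Corollary 1, the map computed from the two readouts aligns the entire residual stream. No layerwise regression is needed.

**Heads recur in proportions set by their use.** Take two networks of the same shape. Divide depth into windows and $\Theta$ into types, giving $q$ cells in total. If each counting experiment has gap at most $\alpha$, then all but an $O(q\alpha)$ fraction of the units can be paired one-to-one within cells. Under Langevin training, (5) gives the proportions. The quantity $-\int\langle p,F\rangle d\mu$ is $n$ times the first-order increase in loss when the unit is ablated. The log-density of a unit is therefore its usefulness minus its weight cost, divided by $\tau$, up to a constant.

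## 5 DISCUSSION AND LIMITATIONS

**Convergence does not require hard tasks.** The contravariance principle attributes convergence to tasks that leave little spare capacity (Cao & Yamins, 2024). Our results hold for easy tasks and arbitrarily redundant networks. Observed zippering is therefore not, by itself, evidence of minimality.

**The learning rule is part of the explanation.** Theorem 1 needs no objective, so it covers plasticity rules that are not gradients. It does require a shared unit and a shared rule. It therefore bears more directly on comparisons between two animals than on comparisons between an animal and a model.

**The constants are large.** Our coefficient of the terminal gap is exponential in $1/\tau$ in Theorem 2 and doubly exponential in Theorem 1. It also grows rapidly with $K$. We do not claim useful numerical bounds for current models. We do not treat momentum, ReLU backpropagation, larger branch scales, or minibatch noise as the only noise. The equilibrium in Theorem 3(b) may take exponentially long to reach.

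## REFERENCES

J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*, 2022.

Anonymous. Convergent evolution of neural networks: Zippering and weak-strong equivalence. Under review at *ICLR*, 2027.

M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, and S. Zhang. Towards a theory of non-log-concave sampling. *COLT*, 2022.

P. Cannarsa and C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

R. Cao and D. Yamins. Explanatory models in neuroscience, part 2. *Cognitive Systems Research*, 2024.

S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields*, 2007.

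L. Chizat. The hidden width of deep ResNets. arXiv:2509.10167, 2025.

S. Daudin and F. Delarue. Genericity of Polyak–Łojasiewicz inequalities for entropic mean-field neural ODEs. arXiv:2507.08486, 2025.

W. E, J. Han, and Q. Li. A mean-field optimal control formulation of deep learning. *Res. Math. Sci.*, 2019.

C. Foias and G. Prodi. Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2. *Rend. Sem. Mat. Univ. Padova*, 1967.

M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

J.-F. Jabir, D. Šiška, and Ł. Szpruch. Mean-field neural ODEs via relaxed optimal control. arXiv:1912.05475, 2019.

P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.

S. Kornblith, M. Norouzi, H. Lee, and G. Hinton. Similarity of neural network representations revisited. *ICML*, 2019.

Y. Li, J. Yosinski, J. Clune, H. Lipson, and J. Hopcroft. Convergent learning. *PMLR* 44, 2015.

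H. Owhadi. Do ideas have shape? *Physica D*, 2023.

L. Payne and H. Weinberger. An optimal Poincaré inequality for convex domains. *Arch. Rational Mech. Anal.*, 1960.

L. Pecora and T. Carroll. Synchronization in chaotic systems. *Phys. Rev. Lett.*, 1990.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

A. Saxe, J. McClelland, and S. Ganguli. A mathematical theory of semantic development in deep neural networks. *PNAS*, 2019.

M. Theiss, L. Braun, A. Saxe, and E. Grant. Parameter symmetries determine representational geometry in overparameterized nonlinear networks. arXiv:2609.39078, 2026.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.

V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Adv. Math.*, 2021.

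C. Wolfram and A. Schein. Layers at similar depths generate similar activations across LLM architectures. arXiv:2504.08775, 2025.

D. Yamins and A. Nayebi. Contravariance theory: Strong alignment for minimal solutions to hard tasks. arXiv:2607.08561, 2026.

L. Ziyin and I. Chuang. Proof of a perfect platonic representation hypothesis. arXiv:2507.01098, 2025.

## A COMMON SETUP AND THE BACKWARD ARGUMENT

Constants $C$ and $O(\cdot)$ depend only on $K$, $\tau$, and $\Lambda$ or $\lambda$. They may change from line to line. By (1), signals lie in $\mathcal Z$ and $|y|\le2K$. On each example, $z(s)$ is $C$-Lipschitz in $s$, and so is $y(s)$. Put

$$V(z,\theta)=\big(F(h,\theta),\,-J(h,\theta)p\big).$$

On $\{|p|\le Ke^K\}$ this map is bounded and $C$-Lipschitz in $z$. Equation (1) becomes

$$z_\ell-z_{\ell-1}=\frac1n\sum_{\ell(j)=\ell}V\big((h_{\ell-1},p_\ell),\theta_j\big). \tag{7}$$

For a measure $\nu$ on $\Theta$, write $\nu V(z)=\int V(z,\theta)\nu(d\theta)$, evaluated example by example.

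We use three standard bounds on total variation (Tsybakov, 2009, §2.4):

$$\mathrm{TV}\le\sqrt{\mathrm{KL}/2},\qquad\mathrm{TV}\le1-\tfrac12e^{-\mathrm{KL}},\qquad\mathrm{TV}(Q,Q')^2\le1-\Big(\int\sqrt{dQ\,dQ'}\Big)^2. \tag{8}$$

Consider signals $z_t(s)$ at times $t=0,\dots,T$, with weights $0<\omega_t\le\omega_T=1$. The experiment is run at time $T$. Given *reference populations* $\nu_{s,t}$, which are probability measures on $\Theta$, define the *defect*

$$e(s)=\max_t\omega_t\Big\|z_t(s)-z_t(0)-\int_0^s\nu_{u,t}V(z_t(u))\,du\Big\|+\Big|y(s)-y_0-\int_0^s\nu_{u,T}P(y(u))\,du\Big| .$$

**Lemma 1 (Abstract zippering).** *Let $A$ and $B$ have signals with $|p|\le Ke^K$. Put $a(s)=\max_t\omega_t\|z^A_t(s)-z^B_t(s)\|$ and $e=e^A+e^B$. Suppose that*

$$\max_t\omega_t\,\mathrm{TV}(\nu^A_{s,t},\nu^B_{s,t})\le C\,a(s)\quad\text{for all }s. \tag{9}$$

*Then at time $T$,*

$$d_s(A,B)\le C\Big(a(1)+e(s)+e(1)+\int_0^1e\Big).$$

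*Proof.* Since $V$ is bounded and Lipschitz,

$$\|\nu^AV(z^A)-\nu^BV(z^B)\|\le C\|z^A-z^B\|+C\,\mathrm{TV}(\nu^A,\nu^B).$$

For each network, write $z_t(1)-z_t(s)$ as $\int_s^1\nu_{u,t}V(z_t(u))\,du$ plus the two remainders measured by the defect. Subtract the two expressions, multiply by $\omega_t$, maximize over $t$, and apply (9). This gives

$$a(s)\le a(1)+e(s)+e(1)+C\int_s^1a(u)\,du .$$

Grönwall's inequality, run backward from $s=1$, gives the stated bound for $a(s)$. In the same way,

$$|y^A(s)-y^B(s)|\le e(s)+C\int_0^s\big(|y^A(u)-y^B(u)|+a(u)\big)\,du .$$

A forward application of Grönwall's inequality completes the proof. □

It remains to find reference populations that satisfy (9) and have small defect.

## B FROM SINGLE-UNIT FORGETTING TO ZIPPERING

### B.1 A single unit forgets

Given deterministic measurable drifts $g_t:\Theta\to\mathbb R^k$ bounded by $\Lambda$, the *driven chain* is

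$$\vartheta_{t+1}=\operatorname{Proj}_\Theta\big(\vartheta_t+\eta g_t(\vartheta_t)+\sqrt{2\eta\tau}\,\xi_t\big).$$

We repeatedly shift its noise. Suppose each shift $v_t$ is chosen before $\xi_t$ is drawn, possibly using other randomness. The chain rule and convexity of relative entropy give

$$\mathrm{KL}\big(\mathrm{Law}(\xi_t+v_t)_t\,\big\|\,\mathrm{Law}(\xi_t)_t\big)\le\tfrac12\sum_t\mathbb E|v_t|^2. \tag{10}$$

The chain with drifts $g$ is the chain with drifts $g'$ and noise shifted by $\sqrt{\eta/2\tau}\,(g_t-g'_t)(\vartheta_t)$. From a common initial law, their path laws therefore satisfy

$$\mathrm{KL}\le\frac\eta{4\tau}\sum_t\mathbb E\,|g_t(\vartheta_t)-g'_t(\vartheta_t)|^2, \tag{11}$$

where $\vartheta$ is the chain with drifts $g$.

**Lemma 2 (Forgetting).** *There is an integer $m_0$, depending only on $K,\Lambda,\tau$, such that any $m=m_0\lceil1/\eta\rceil$ consecutive steps of any driven chain contract total variation by a factor of at least two.*

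*Proof.* We use a shift coupling, as in Arnaudon et al. (2006) and Altschuler & Talwar (2022). Let $r=\lceil1/\eta\rceil$, so that $1\le r\eta\le2$. Run the chain $\vartheta$ from one point. From another point define, for $t<r$,

$$\vartheta'_{t+1}=\operatorname{Proj}_\Theta\Big(\vartheta_t+\eta g_t(\vartheta_t)+\sqrt{2\eta\tau}\,\xi_t+\big(1-\tfrac1{r-t}\big)(\vartheta'_t-\vartheta_t)\Big).$$

Projection is nonexpansive, so $|\vartheta'_t-\vartheta_t|\le2K(r-t)/r$. In particular $\vartheta'_r=\vartheta_r$.

The process $\vartheta'$ is also the driven chain from the second point, with the extra displacement

$$\eta\big(g_t(\vartheta_t)-g_t(\vartheta'_t)\big)-\frac{\vartheta'_t-\vartheta_t}{r-t}$$

added before each projection. This displacement has norm at most $2\eta(\Lambda+K)$. By (10) and data processing, the time-$r$ laws of the unshifted chains from the two points have relative entropy at most $2(\Lambda+K)^2/\tau$. By (8), their total variation is at most $\rho=1-\frac12e^{-2(\Lambda+K)^2/\tau}$.

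This holds for all pairs of starting points, so $r$ steps contract total variation by the factor $\rho$. Choose $m_0$ with $\rho^{m_0}\le1/2$. □

Set $\gamma=(\log2)/(4m_0)$ and $\omega_t=e^{-\gamma\eta(T-t)}$. Then $\gamma\eta m\le(\log2)/2$.

For a realized training run, freeze its signals and define

$$g_{s,t}(\theta)=\int\psi\big(z_t(s)(x),\theta\big)\,d\mu .$$

Let $\nu_{s,t}$ be the time-$t$ law of the chain with these drifts and fresh noise, started at a fixed point $\theta_*\in\Theta$. This is the law of a new unit to which the recorded signals are replayed.

**Lemma 3 (Replay is Lipschitz).** *These reference populations satisfy (9).*

*Proof.* Fix $s$ and $t$. Cut the steps before $t$ into blocks of length $m$, numbered $i=0,1,\dots$ from the most recent. The oldest block may be shorter. Replace the drifts of $A$ by those of $B$, one block at a time.

For $u$ in block $i$ we have $\omega_t/\omega_u\le2^{(i+1)/2}$. Hence

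$$\omega_t\sup_\theta|g^A_{s,u}(\theta)-g^B_{s,u}(\theta)|\le\Lambda\,2^{(i+1)/2}a(s).$$

Use (11), Pinsker's inequality and $\eta m\le2m_0$. Replacing block $i$ changes the law at the end of that block by at most $C2^{i/2}a(s)/\omega_t$. The $i$ later blocks contract this change by $2^{-i}$. Summing over $i$ proves (9). □

### B.2 The real units follow the replayed population

The real units generate the signals that drive them, so they are not independent given those signals. We handle this by compressing the signal history into few bits, using Maurey's sampling idea (Pisier, 1981). We then take a union bound over all compressed histories.

Let $t_*=\lceil\log(1/\delta)/(\gamma\eta)\rceil$. The hypothesis on $\eta T$ ensures $T\ge2t_*$.

Split the layers into consecutive groups of $\lceil\delta L\rceil$ layers, merging any remainder into the last group. Each group occupies a depth interval $I$ with $\delta\le|I|\le4\delta$ and contains $n'=n|I|$ units. Let $\hat\nu_t$ be their empirical distribution. For $s\in I$, define

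$$\Xi(s)=\max_{T-t_*\le t\le T}\ \sup_{z\in\mathcal Z,\ |y|\le2K}\Big(|(\hat\nu_t-\nu_{s,t})V(z)|+|(\hat\nu_t-\nu_{s,t})P(y)|\Big).$$

**Lemma 4 (Concentration under an adaptive drive).** *For every $s$, $\ \mathbb E\,\Xi(s)\le C\delta\log(1/\delta)$.*

*Proof.* **Step 1: reduce to finitely many tests.** Take a $\delta$-net $\mathcal N$ of $\mathcal Z$, a $\delta$-net of $\{|y|\le2K\}$, and $1/2$-nets of the two unit spheres. Let $\mathcal T$ consist of the functions $\theta\mapsto\langle v,V(z,\theta)\rangle$ and $\theta\mapsto\langle v',P(y,\theta)\rangle$ indexed by these nets. Then $\log|\mathcal T|\le C(D+D')\log(1/\delta)$ and

$$\Xi(s)\le C\delta+4\max_{T-t_*\le t\le T}\ \max_{\phi\in\mathcal T}|(\hat\nu_t-\nu_{s,t})\phi| .$$

**Step 2: sketch the history.** Put $t_0=T-2t_*$ and $q=\lceil\delta^{-2}\rceil$. For each step $u\in[t_0,T)$, draw $q$ auxiliary examples from $\mu$, independently of each other and of training. Round their signals $z_u(s)(x)$ to $\mathcal N$. Let $\bar g_u(\theta)$ be the average of $\psi(\cdot,\theta)$ over the rounded points.

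The *sketch* $S$ is the list of all rounded points. It takes at most $|\mathcal N|^{2t_*q}$ values. Conditionally on the training run, every $\theta$ satisfies

$$\mathbb E\,|\bar g_u(\theta)-g_{s,u}(\theta)|^2\le C\delta^2. \tag{12}$$

Each unit of the group sees signals within $C\delta$ of $z_u(s)$, and $b\ge\delta^{-2}$. Given the past, its actual minibatch drift therefore differs from $\bar g_u(\theta_{j,u})$ by $O(\delta)$ in root mean square.

Condition on training up to $t_0$, and absorb these drift differences into the noise. The real units are then exactly the chains with drifts $\bar g_u$ and a shifted noise array $\tilde\xi$. Each shift is determined before the corresponding noise is drawn. By (10),

$$\mathrm{KL}\big(\mathrm{Law}(\tilde\xi)\,\|\,\text{standard Gaussian}\big)\le Cn'\eta t_*\delta^2. \tag{13}$$

**Step 3: bound all sketches at once.** Take any possible sketch $S$ and any noise array $\zeta$. Let $\vartheta^S_{j,t}(\zeta)$ be the chain started at $\theta_{j,t_0}$, with the drifts of $S$ and the noise $\zeta_j$. Let $\nu^S_t$ be its law under standard Gaussian noise, averaged over the units $j$ of the group. Define

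$$\Phi(\zeta)=\max_{S,t,\phi}\Big|\frac1{n'}\sum_j\phi\big(\vartheta^S_{j,t}(\zeta)\big)-\nu^S_t\phi\Big| .$$

The number $\mathsf N$ of triples $(S,t,\phi)$ satisfies

$$\log(2\mathsf N)\le C(D+D')\,\eta^{-1}\delta^{-2}\log^2(1/\delta)\le Cn'\delta^2\log^2(1/\delta),$$

because $n'\ge\delta n\ge(D+D')/(\eta\delta^4)$.

For standard Gaussian $\zeta$ and a fixed triple, the summands are independent and bounded. Hoeffding's lemma gives

$$\log\mathbb E\,e^{\alpha\Phi(\zeta)}\le\log(2\mathsf N)+C\alpha^2/n'\qquad\text{for all }\alpha>0.$$

Apply the entropy inequality $\mathbb E_Q[\alpha\Phi]\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^{\alpha\Phi}$ with (13) and $\alpha=n'\delta\log(1/\delta)$. We obtain

$$\mathbb E\,\Phi(\tilde\xi)\le C\delta\log(1/\delta).$$

For the realized sketch, $\Phi(\tilde\xi)$ bounds $\max_{t,\phi}|(\hat\nu_t-\nu^S_t)\phi|$.

**Step 4: remove the sketch.** Let $\tilde\nu_t$ be the law of the chain with drifts $\bar g_u$, started at time $t_0$ from $\nu_{s,t_0}$. For $t\ge T-t_*$, Lemma 2 gives

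$$\mathrm{TV}(\nu^S_t,\tilde\nu_t)\le2^{-\lfloor t_*/m\rfloor}\le2\delta^2.$$

Now condition on the entire training run. This fixes the laws $\nu_{s,u}$ and leaves the auxiliary examples independent. Apply (11) with $g=g_{s,\cdot}$ and $g'=\bar g$, followed by (12) and Pinsker's inequality for the path laws:

$$\mathbb E\max_t\mathrm{TV}(\nu_{s,t},\tilde\nu_t)\le C\delta\sqrt{\eta t_*}\le C\delta\log(1/\delta).$$

Together with Steps 1 and 3, this proves the lemma. □

### B.3 Proof of Theorem 1

Signals vary by $O(\delta)$ within a group. By (7), the increment of $z_t$ across the group is therefore

$$\int_I\hat\nu_tV(z_t(u))\,du+O(\delta|I|).$$

The same holds for $y$, with $P$ in place of $V$. An incomplete group contributes $O(\delta)$ to the defect. Times $t<T-t_*$ also contribute $O(\delta)$, since $\omega_t\le\delta$ there. Hence, for each network,

$$\sup_se(s)\le C\delta+C\int_0^1\Xi(u)\,du .$$

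The right side does not involve $y_0$. By Lemma 4, its expectation is at most $C\delta\log(1/\delta)$. Lemma 3 verifies the hypothesis of Lemma 1, which gives (4). □

## C ZIPPERING AT ONE CHECKPOINT

We apply Lemma 1 at a single time, with $\nu_s=\Gamma(z(s))$. Since $\sup_\theta|U(z,\theta)-U(z',\theta)|\le C\|z-z'\|$, we have

$$\mathrm{TV}\big(\Gamma(z),\Gamma(z')\big)\le C\|z-z'\|. \tag{14}$$

This is (9). It remains to bound the defect.

Fix a unit $j$ in layer $\ell$. *The rest* means the checkpoint time, $w$, and all other units. A superscript $\circ$ marks a quantity computed with $\theta_j$ replaced by a fixed $\theta_*$. Such quantities depend only on the rest.

By (1) and the discrete Grönwall inequality, changing one unit changes every activation and every experimental outcome by $O(1/n)$. Since $\nabla_hc$ is Lipschitz, the same holds for every error signal.

### C.1 Individual units equilibrate

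**Lemma 5 (Local equilibrium).** *Let $\kappa_j$ be the total variation between $\Gamma(z^\circ_{\ell(j)})$ and the conditional law of $\theta_j$ given the rest. Then $\frac1n\sum_j\mathbb E\kappa_j^2\le C\varepsilon^2$.*

*Proof.* Regard the loss of one example as a function of $h_\ell$. Its gradient is $C$-Lipschitz and equals $p^\circ_\ell$ at $h^\circ_\ell$. Replacing $\theta_*$ by $\theta$ moves $h_\ell$ by $(F(h^\circ_{\ell-1},\theta)-F(h^\circ_{\ell-1},\theta_*))/n$. Taylor's theorem and $|h^\circ_\ell-h^\circ_{\ell-1}|\le K/L$ give, uniformly in $\theta$,

$$n\mathcal E=U(z^\circ_\ell,\theta)+O(1/L)+(\text{a function of the rest}).$$

Let $\Pi_j$ be the conditional law of $\theta_j$ under $\Pi$. It is therefore within $C/L$ of $\Gamma(z^\circ_\ell)$ in total variation.

The density of $\Pi_j$ relative to the uniform law on $\Theta$ lies between $1/C$ and $C$. The uniform law on a convex set of diameter at most $2K$ has Poincaré constant at most $4K^2/\pi^2$ (Payne & Weinberger, 1960). Hence $\mathrm{Var}_{\Pi_j}\phi\le C\,\mathbb E_{\Pi_j}|\nabla\phi|^2$ for all $\phi$.

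We now average entropy dissipation over time, as in Balasubramanian et al. (2022). Let $\varrho_t$ be the density of the time-$t$ law with respect to $\Pi$. The objective has oscillation at most $C$, so the initial relative entropy is at most $C(1+H)n$. Entropy dissipation for reversible diffusions (Bakry et al., 2014, §5.2) gives

$$4\tau\int_0^T\sum_j\mathbb E_\Pi|\nabla_{\theta_j}\sqrt{\varrho_t}|^2\,dt\le C(1+H)n. \tag{15}$$

At time $t$, the conditional law of $\theta_j$ has density $\varrho_t/\Pi_j\varrho_t$ with respect to $\Pi_j$. Let $\kappa'_j$ be its total variation from $\Pi_j$. The last inequality in (8) gives $(\Pi_j\varrho_t)\,\kappa_j'^2\le\mathrm{Var}_{\Pi_j}\sqrt{\varrho_t}$. Therefore

$$\mathbb E[\kappa_j'^2\mid t]\le C\,\mathbb E_\Pi|\nabla_{\theta_j}\sqrt{\varrho_t}|^2 .$$

Average over $j$ and $t$, apply (15), and use $\kappa_j\le\kappa'_j+C/L$. □

### C.2 Local equilibrium makes the defect small

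**Lemma 6.** *For every $s$, $\ \mathbb E\,e(s)^2\le C\varepsilon^2$. This remains true if the experiment depends on $w$.*

*Proof.* We adapt the second-moment method of Chatterjee (2007) for mean-field equations. Write $\tilde V(z,y,\theta)=(V(z,\theta),P(y,\theta))$, which takes values in the Hilbert space $L^2(\mu;\mathbb R^{2D})\oplus\mathbb R^{D'}$. For $j$ in layer $\ell$, put

$$X_j=\tilde V(z_\ell,y_\ell,\theta_j)-\Gamma(z_\ell)\tilde V(z_\ell,y_\ell),\qquad\Sigma=\frac1n\sum_{\ell(j)\le sL}X_j .$$

By (7), (14) and Lipschitz continuity in depth, $e(s)\le2\|\Sigma\|+C/L$.

Changing $\theta_j$ changes $X_j$ by $O(1)$ and every other $X_i$ by $O(1/n)$. Thus $\|\Sigma-\Sigma^\circ\|\le C/n$. Also, $X_j$ is within $C/n$ of

$$X'_j=\tilde V(z^\circ_\ell,y^\circ_\ell,\theta_j)-\Gamma(z^\circ_\ell)\tilde V(z^\circ_\ell,y^\circ_\ell).$$

The conditional mean of $X'_j$ given the rest has norm at most $C\kappa_j$, and $\Sigma^\circ$ depends only on the rest. So

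$$\mathbb E\langle X_j,\Sigma\rangle\le\mathbb E\langle X'_j,\Sigma^\circ\rangle+\frac Cn\le C\,\mathbb E\big[\kappa_j\|\Sigma\|\big]+\frac Cn .$$

Sum over the units in $\Sigma$ and divide by $n$. Cauchy–Schwarz and Lemma 5 give

$$\mathbb E\|\Sigma\|^2\le C\varepsilon\,(\mathbb E\|\Sigma\|^2)^{1/2}+C/n .$$

Hence $\mathbb E\|\Sigma\|^2\le C\varepsilon^2$. The parameter $w$ was part of the rest throughout, which proves the last claim. □

**Proof of Theorem 2.** Combine (14) with Lemmas 1 and 6. For the reconstruction, note that (6) is locally Lipschitz in the supremum norm, with $|\dot h|\le K$ and $|\dot p|\le K|p|$ on each example. It therefore has a unique solution on $[0,1]$ with terminal signal $z^A(1)$, and this solution has $|p|\le Ke^K$. Its defect is zero, so Lemma 1 applies with $a(1)=0$. □

### C.3 Proof of Corollary 1

Write $\rho=\nabla c_0(f,x)$ and $\beta=\|f^A-f^B\|+\|\mathcal G_A\|_F+\|\mathcal G_B\|_F$. Multiplying the definition of $\mathcal G$ by $W^\top$ gives

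$$\lambda WW^\top=\mathcal GW^\top-\int\rho f^\top d\mu .$$

Hence $\|W_AW_A^\top-W_BW_B^\top\|_F\le C\beta$.

Choose $R\in O(d)$ measurably to minimize $\|W_A-W_BR^\top\|_F$. Lemma 5.4 of Tu et al. (2016) states that

$$\|W_A-W_BR^\top\|_F^2\le\frac{\|W_AW_A^\top-W_BW_B^\top\|_F^2}{2(\sqrt2-1)\,\sigma_d(W_A)^2}.$$

On the stated event this is at most $C\beta^2$. At the last layer,

$$W_A(Rh^B-h^A)=(W_A-W_BR^\top)Rh^B+f^B-f^A,\qquad Rp^B-p^A=(W_BR^\top)^\top\rho^B-W_A^\top\rho^A .$$

So the terminal gap between $A$ and $RB$ is at most $C\beta$.

By covariance, $\Gamma(Rz)$ is the image of $\Gamma(z)$ under $\theta\mapsto R\cdot\theta$. The defect of $RB$ for the experiment $P$ therefore equals the defect of $B$ for the experiment $P(y,R\cdot\theta)$. Conditionally on $A$, the latter experiment depends only on the readout of $B$. Lemmas 6 and 1 finish the proof. □

## D CONVERGENCE OF INDEPENDENT RUNS

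We prove Theorem 3. Gradients and inner products are taken in $L^2(\mu)$, and $\bar c$ denotes the average loss.

**Step 1: the list is finite.** Given $h\in\mathbb R^{ND}$, solve (6) backward from $z(1)=(h,\nabla\bar c(h))$, and let $\Psi(h)=h(0)$. The map $\Psi$ is $C^1$ and moves each example by at most $K$. It is therefore proper, and it is onto by Brouwer's theorem. By Sard's theorem, almost every $X$ is a regular value. Its preimage is then a finite nonempty set. Let $Z^1,\dots,Z^r$ be the corresponding ideal networks, with signals $z^i=(h^i,p^i)$.

**Step 2: checkpoints are near the list.** For all $h$ with $\|h\|\le2K$,

$$\min_i\|h-h^i(1)\|\le C_X\|\Psi(h)-X\| .$$

This follows from the inverse function theorem near the preimages, and from compactness elsewhere. The reconstruction statement of Theorem 2 at $s=0$ gives $\mathbb E\|\Psi(h^A_L)-X\|\le C\varepsilon_A$. Let $i(A)$ be the index of the nearest preimage. The terminal gap between $A$ and $Z^{i(A)}$ then has expectation at most $C_X\varepsilon_A$, after enlarging $C_X$. Lemmas 1 and 6 prove (a).

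**Step 3: the entries have distinct free energies.** Put $\mathcal H(z)=-\tau\log\int_\Theta e^{-U(z,\theta)/\tau}d\theta$. Equation (6) says that $\dot h=\nabla_p\mathcal H$ and $\dot p=-\nabla_h\mathcal H$. Define

$$\mathcal F_i=\bar c(h^i(1))+\int_0^1\big(\mathcal H(z^i)-\langle p^i,\dot h^i\rangle\big)\,ds .$$

The regular values of $\Psi$ form an open set, on which the $z^i$ are locally $C^1$ functions of $X$. Differentiate in any direction of $X$, and denote the variation of $h^i$ by $v$. The terms containing the variation of $p^i$ cancel, leaving

$$\langle p^i(1),v(1)\rangle-\int_0^1\big(\langle\dot p^i,v\rangle+\langle p^i,\dot v\rangle\big)\,ds=\langle p^i(0),v(0)\rangle .$$

Thus $\nabla_X\mathcal F_i=p^i(0)$.

Distinct entries share $h(0)=X$. By uniqueness for (6), they have distinct values of $p(0)$. So $\mathcal F_i-\mathcal F_{i'}$ has nonvanishing gradient, and its zero set is null. Cover the regular values by countably many such neighborhoods. For almost every $X$, we may then label the list so that $\mathcal F_1<\mathcal F_i$ for all $i\ne1$.

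**Step 4: equilibrium selects the first entry.** Write $z^i_j=z^i(\ell(j)/L)$. Let $Q_i$ draw the units independently, with $\theta_j\sim\Gamma(z^i_j)$. Then

$$e^{-n\mathcal E/\tau}d\theta=e^{-nY_i/\tau}dQ_i,\qquad Y_i=\bar c(h_L)+\frac1n\sum_j\Big(\mathcal H(z^i_j)-\langle p^i_j,F(h^i_j,\theta_j)\rangle\Big). \tag{16}$$

Under $Q_1$, independence shows that each partial sum $\frac1n\sum_{\ell(j)\le\ell}F(h^1_j,\theta_j)$ equals $h^1(\ell/L)-X$ up to a root-mean-square error of $O(1/L+n^{-1/2})$. Grönwall's inequality then gives $h_L\to h^1(1)$ in probability. By the law of large numbers, $Y_1\to\mathcal F_1$ in probability as well.

Fix $\alpha>0$ with $2\alpha<\mathcal F_i-\mathcal F_1$ for all $i\ne1$. For large $L$, the total mass of (16) is at least $\frac12e^{-n(\mathcal F_1+\alpha)/\tau}$. For $i\ne1$, it follows that

$$\Pi\big(Y_i\ge\mathcal F_i-\alpha\big)\le2e^{-n(\mathcal F_i-\mathcal F_1-2\alpha)/\tau}\longrightarrow0 .$$

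Since $\Pi$ is stationary, part (a) applies to it with $T\to\infty$. Use it at $s=1$, for the experiment that records depth and accumulates the summand in (16). A constant rescaling makes this experiment meet the bounds of Definition 1. We obtain

$$\Pi\big(i(A)=i,\ Y_i<\mathcal F_i-\alpha\big)\longrightarrow0 .$$

The last two displays give $\Pi(i(A)=i)\to0$ for every $i\ne1$, which proves (b). □

## E FAILURE MODES

**Proof of Proposition 1(a).** Let $h=(u,v)$, $\Theta=[-1,1]$, and $F(h,\theta)=(0,\theta^3\cos\pi u)$. The inputs are $(u,0)$, where $u=-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Take the loss $\frac12(v-\cos\pi u)^2$ and $\lambda=1$. With $a=\frac1n\sum_j\theta_j^3$,

$$\mathcal E=\tfrac12(a-1)^2+\frac1{2n}\sum_j\theta_j^2\ \ge\ \tfrac12(a-1)^2+\tfrac12|a|\ \ge\ \tfrac38 .$$

Equality holds when half the units equal $1$ and the others equal $0$. Let $A$ place the nonzero units in the first $L/2$ layers, and let $B$ place them in the last $L/2$.

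Both networks are global minimizers. They compute the same function and have the same terminal signals. Every example gives the same gradient, so both are fixed by projected SGD with any batch.

At mid-depth, $h^A=(u,\frac12\cos\pi u)$ and $h^B=(u,0)$. The distance is $1/2$. No affine map of $h^B$ reduces it, because $\cos\pi u$ is orthogonal to both $1$ and $u$. □

**Proof of Proposition 1(b).** Let $D=1$, $\Theta=[-1,1]$ and $F(h,\theta)=\theta$. Take the single input $0$, the loss $(h^2-\frac14)^2$, $\lambda=0$ and $\tau=0.01$.

The loss exceeds $0.035$ when $|h_L|\le1/4$. It is below $0.003$ when every $\theta_j$ lies in $[0.45,0.55]$, an event of uniform probability $20^{-n}$. Therefore

$$\Pi(|h_L|\le1/4)\le20^ne^{-3.2n}\longrightarrow0 .$$

The law $\Pi$ is symmetric under $\theta\mapsto-\theta$. Two independent draws thus lie on opposite sides of $[-\frac14,\frac14]$ with probability tending to $1/2$. □
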